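# Density estimation, prediction and regression for stationary ergodic time series from a fixed number of independent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the densities of a real-valued stationary ergodic time series from $r$ independent samples, when $r$ is fixed and the length of the samples grows. For $r=1$ consistent estimation is impossible, by a theorem of Adams and Nobel. We ask what can be done with more samples, assuming no smoothness, no mixing and no finiteness of entropy.

We prove the following. i) If the process has joint densities, two samples suffice to estimate all of them consistently. ii) For the same processes one sample does not suffice, and no fixed number of samples gives convergence with probability 1. iii) If only the marginal density exists, the best possible limiting error is of order $1/r$. Among estimates that are consistent for hidden Markov sources, we find exactly the optimal probability of an error larger than $\varepsilon$, and one estimate attains it for all $\varepsilon$. iv) For regression, too, one sample fails and two suffice when the covariates have joint densities, and the general limiting error is of order $1/r$.

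**keywords:** time series, stationary and ergodic process, density estimation, independent samples, histogram, regression, classification.

## 1 Introduction

Let an unknown stationary ergodic source produce $r$ independent samples $x^a_1\ldots x^a_t$, $a=1,\ldots,r$. These may be the records of several patients, or several runs of one experiment. The number $r$ is fixed and $t\to\infty$. We want to estimate the density $p(x_0,\ldots,x_s)$ of $s+1$ consecutive letters, and to use the estimate for prediction, regression and classification.

This setting and this list of problems come from Ryabko [15]. For a finite alphabet, his Claim 2 gives the same asymptotic statements for several samples as for one. For real-valued series he assumes joint densities and a finite relative entropy rate, and builds a density from universal codes. Dębowski [3] developed this construction for every finite reference measure, again with finite entropy rate.

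With one sample, some assumption is unavoidable. Adams and Nobel [1] proved that no procedure estimates the marginal density of every ergodic process, and Nobel [13] proved the same for regression and classification. The positive results restrict either the dependence or the density. Györfi [8] assumes a square integrable conditional density given the infinite past. Lerasle [12] and Hang et al. [9] assume rates of mixing. Nobel, Morvai and Kulkarni [14] assume a known bound on the variation of the density.

We show that for real-valued series the number of samples decides what can be learned. If joint densities exist, one sample can leave the largest possible error, while two samples give consistency. If they need not exist, no fixed $r$ gives consistency. In that case, among estimates consistent for hidden Markov sources, the optimal limiting probability of a variation error above $\varepsilon$ is $\psi_r(1-\varepsilon)$, where

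$$
\psi_r(w)=\lfloor 1/w\rfloor\,w^r+\bigl(1-w\lfloor 1/w\rfloor\bigr)^r,\qquad 0<w\le 1. \tag{1}
$$

The optimal limiting mean error, over all estimates, lies between $1/(4(r+1))$ and $1/(r+1)$ for $r\ge2$; we do not determine the exact constant. None of these quantities depends on the dimension.

The estimate is the finest histogram on which the samples agree. Comparing independent runs is a familiar diagnostic in Monte Carlo simulation; see Gelman and Rubin [6] and, for the variation distance, Brooks, Dellaportas and Roberts [2]. The finest histogram passing a test is used in [14], with a different test. To our knowledge, the guarantees proved here and their optimality are new.

Section 2 defines the estimate. Section 3 treats processes with joint densities. Section 4 contains the results for arbitrary processes, all lower bounds, and the problems with side information. Section 5 gives examples.

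## 2 Histograms and the comparison of samples

### 2.1 The estimate

Let $X_n$ be a stationary process with values in a standard Borel space $A$, for example $\mathbb R^D$, and let $\mu$ be the law of $X_1$. Densities are taken with respect to a sigma-finite measure $\lambda$. Replacing $\lambda$ by an equivalent measure does not change $L_1$ errors, so we take it to be a probability measure. The process *has joint densities* if the law of $(X_1,\ldots,X_n)$ is absolutely continuous with respect to $\lambda^n$ for every $n$.

Fix increasing finite partitions $\Pi_1,\Pi_2,\ldots$ that generate the Borel sets. For probability measures $\nu,\nu'$ put

$$
d(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|,\qquad
d_i(\nu,\nu')=\frac12\sum_{C\in\Pi_i}|\nu(C)-\nu'(C)|.
$$

Then $d_i\le d_{i+1}\le d\le1$, and $d$ is half the $L_1$ distance between densities.

The histogram $\nu^{[i]}$ has density $\nu(C)/\lambda(C)$ on each $C\in\Pi_i$. When $\mu\ll\lambda$, cells with $\lambda(C)=0$ are almost surely never visited and can be ignored. We have $d(\nu^{[i]},\nu'^{[i]})=d_i(\nu,\nu')$. By martingale convergence, the bias $b_i=d(\mu^{[i]},\mu)$ tends to 0.

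Let $H_a$ be the empirical distribution of the $a$-th sample. (Samples of unequal lengths can be cut to the shortest.) For $r\ge2$ define

$$
k=\max\{\,i\le t:\ d_i(H_a,H_b)\le 1/i\ \text{ for all }a,b\le r\,\},\qquad
\hat\mu=H_1^{[k]}. \tag{2}
$$

The condition in (2) holds for $i=1$. For an ergodic process it eventually holds for each fixed $i$, so $k\to\infty$ with probability 1. Put $\Delta=d_k(H_1,\mu)$. Neither $k$ nor $\Delta$ involves $\lambda$. If the process is ergodic and $\mu\ll\lambda$, then

$$
d(\hat\mu,\mu)\le\Delta+b_k,\qquad b_k\to0\ \text{ with probability 1}. \tag{3}
$$

So only $\Delta$ has to be controlled.

### 2.2 The probability of confirming an error

For $0<\eta<\varepsilon$, say that $\nu'$ *$(\varepsilon,\eta)$-confirms* $\nu$ if

$$
d_i(\nu,\mu)>\varepsilon\quad\text{and}\quad d_i(\nu,\nu')\le\eta\qquad\text{for some } i.
$$

Let $\sigma_t^2=\sup_B\operatorname{Var}H_1(B)$, the supremum being over all Borel sets.

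**Lemma 1.** *For any fixed $\nu$, the probability that $H_1$ $(\varepsilon,\eta)$-confirms $\nu$ is at most $\sigma_t^2/(\varepsilon-\eta)^2$. For $\varepsilon<1$ it is also at most $1-\varepsilon+\eta$.*

*Proof.* Let $i_0$ be the first level with $d_{i_0}(\nu,\mu)>\varepsilon$. If there is none, the probability is 0. Let $B$ be the union of the cells $C\in\Pi_{i_0}$ with $\nu(C)>\mu(C)$, the Scheffé set in the terminology of [5]. Then $\nu(B)>\mu(B)+\varepsilon$.

Confirmation can occur only at a level $i\ge i_0$, so it implies $d_{i_0}(\nu,H_1)\le\eta$. Hence it implies

$$
H_1(B)\ge c,\qquad\text{where } c=\nu(B)-\eta>\mu(B)+\varepsilon-\eta .
$$

Since $EH_1(B)=\mu(B)$, Chebyshev's inequality gives the first bound. Markov's inequality gives $\mu(B)/c\le1-(\varepsilon-\eta)/c\le1-\varepsilon+\eta$. ∎

One set serves for all levels, so no union bound over the partitions is needed. We shall apply the lemma with $\nu$ equal to the empirical distribution of another, independent sample.

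## 3 Processes with joint densities

### 3.1 The estimation of densities and prediction

**Theorem 1.** *Let $r\ge2$ and let the process be stationary and ergodic.*

*i) Suppose that, for some $m_0\ge1$ and all $m\ge m_0$, the law of $(X_1,X_{1+m})$ is absolutely continuous with respect to $\lambda\times\lambda$. Then $\sigma_t\to0$, $E\Delta\to0$ and $E\,d(\hat\mu,\mu)\to0$.*

*ii) Suppose that the process has joint densities. For $s\ge0$, let $\hat p$ be the density obtained by applying (2) to the overlapping blocks of $s+1$ letters. Then*

$$
\lim_{t\to\infty}E\int|\hat p(x_0,\ldots,x_s)-p(x_0,\ldots,x_s)|\,d\lambda^{s+1}=0 .
$$

*Proof.* i) The assumption implies that $\mu$ has a density $p$. For $m\ge m_0$ the law of $(X_1,X_{1+m})$ is concentrated on $\{p>0\}^2$, so it has a density $f_m$ with respect to $\mu\times\mu$. Let $f_{m,i}$ be the conditional expectation of $f_m$ given $\Pi_i\times\Pi_i$ under $\mu\times\mu$. Fix $M>m_0$. By martingale convergence we can choose $i$ such that

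$$
\|f_m-f_{m,i}\|_{L_1(\mu\times\mu)}\le1/M\qquad\text{for } m_0\le m<M .
$$

For a Borel set $B$ write $1_B=u+g$, where $u$ is the conditional expectation of $1_B$ given $\Pi_i$ under $\mu$. Then $0\le u\le1$, $|g|\le1$, and $g$ has integral 0 over every cell. For $m_0\le m<M$,

$$
|E\,g(X_1)g(X_{1+m})|=\Bigl|\iint g(x)g(y)\,(f_m-f_{m,i})(x,y)\,d\mu\,d\mu\Bigr|\le\frac1M .
$$

At most $(2m_0-1)M$ ordered pairs of indices in $\{1,\ldots,M\}$ differ by less than $m_0$. Therefore

$$
E\Bigl(\frac1M\sum_{n=1}^Mg(X_n)\Bigr)^2\le\frac{2m_0}{M}.
$$

Cut the sample into blocks of length $M$ and a remainder. By stationarity and Minkowski's inequality, the $L_2$ norm of $\int g\,dH_1$ is at most $\sqrt{2m_0/M}+M/t$. Also $|\int u\,dH_1-\mu(B)|\le d_i(H_1,\mu)$. The level $i$ does not depend on $B$, so

$$
\sigma_t\le\bigl(E\,d_i(H_1,\mu)^2\bigr)^{1/2}+\sqrt{2m_0/M}+M/t .
$$

The first term tends to 0 by the ergodic theorem. Since $M$ is arbitrary, $\sigma_t\to0$.

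If $\Delta>\varepsilon$ and $k\ge2/\varepsilon$, then $H_2$ $(\varepsilon,\varepsilon/2)$-confirms $H_1$. Conditioning on $H_1$ and using Lemma 1, we get

$$
P(\Delta>\varepsilon)\le P(k<2/\varepsilon)+4\sigma_t^2/\varepsilon^2\longrightarrow0 .
$$

As $\Delta\le1$, this and (3) prove i).

ii) The blocks $(X_n,\ldots,X_{n+s})$ form a stationary ergodic process in $A^{s+1}$. It satisfies the assumption of i) with $m_0=s+1$. ∎

*Comment 1.* The theorem gives a consistent predictor of each fixed memory $s$. Write $z=(x_0,\ldots,x_{s-1})$, and let $\hat p(\cdot|z)$ be any density where $\hat p(z)=0$. The triangle inequality gives

$$
\int p(z)\,|\hat p(x_s|z)-p(x_s|z)|\,d\lambda^{s+1}\le2\int|\hat p-p|\,d\lambda^{s+1}.
$$

### 3.2 The rate of convergence

The rule (2) is not designed for speed. A second sample also lets one match, up to a constant factor and a term of order $\sigma_t+1/t$, the best histogram for the unknown process. We use the selection scheme of Goldenshluger and Lepski [7], with the observed distance $V_i=d_i(H_1,H_2)$ in place of a theoretical bound on the fluctuations. Put

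$$
c(i)=8V_i+\sup_{j\ge i}\bigl(d(H_1^{[j]},H_1^{[i]})-8V_j\bigr)_+ ,
$$

and let $\ell$ be the first index with $c(\ell)\le\inf_ic(i)+1/t$.

**Theorem 2.** *For every stationary process with $\mu\ll\lambda$ and every $t$,*

$$
E\,d(H_1^{[\ell]},\mu)\le35\,\inf_iE\,d(H_1^{[i]},\mu)+20\,\sigma_t+1/t .
$$

*Proof.* Put $e_i=d_i(H_1,\mu)$ and $\xi=\sup_i(e_i-4V_i)_+$. If $\xi>y>0$, then for some $i$ and some integer $n\ge0$ we have $2^ny<e_i\le2^{n+1}y$ and $V_i<e_i/4\le2^{n-1}y$. So $H_2$ $(2^ny,2^{n-1}y)$-confirms $H_1$. By Lemma 1,

$$
P(\xi>y)\le\sum_{n\ge0}\frac{4\sigma_t^2}{4^ny^2}=\frac{16\sigma_t^2}{3y^2}.
$$

Integrating the minimum of this bound and 1 gives $E\xi\le8\sigma_t/\sqrt3\le5\sigma_t$.

For $j\ge i$ we have $d(\mu^{[j]},\mu^{[i]})=d_j(\mu,\mu^{[i]})\le b_i$, and so

$$
d(H_1^{[j]},H_1^{[i]})\le e_j+b_i+e_i\le2e_j+b_i\le8V_j+2\xi+b_i .
$$

Thus $c(i)\le8V_i+2\xi+b_i$. The definition of $c$ also gives $d(H_1^{[j]},H_1^{[i]})\le c(i)+c(j)$ for all $i,j$. Hence, for every $i$,

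$$
d(H_1^{[\ell]},\mu)\le2c(i)+1/t+d(H_1^{[i]},\mu).
$$

Let $R_i=E\,d(H_1^{[i]},\mu)$. Then $EV_i\le2Ee_i\le2R_i$, and $b_i\le R_i$ by Jensen's inequality. Taking expectations finishes the proof. ∎

*Comment 2.* Let $B$ be a uniformly random union of cells of $\Pi_i$. Averaging $\operatorname{Var}H_1(B)$ over $B$ gives $\sum_{C\in\Pi_i}\operatorname{Var}H_1(C)\le4\sigma_t^2$. By the Cauchy–Schwarz inequality, $R_i\le b_i+\sigma_t|\Pi_i|^{1/2}$.

For dyadic partitions of $[0,1]^D$ and a Hölder density of order $\beta\le1$, the error is therefore $O(\sigma_t^{2\beta/(2\beta+D)}+1/t)$. This is the usual i.i.d. rate with effective sample size $\sigma_t^{-2}$. The estimate uses neither $\beta$ nor $\sigma_t$.

## 4 Arbitrary stationary ergodic processes

### 4.1 The precision given by r samples

The function $\psi_r$ in (1) is continuous. By convexity, $\psi_r(w)$ is the maximum of $\sum_lw_l^r$ over finite probability vectors whose entries are at most $w$.

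**Theorem 3.** *Let $r\ge2$. For every stationary ergodic process with $\mu\ll\lambda$,*

$$
i)\quad\limsup_{t\to\infty}E\,d(\hat\mu,\mu)\le\frac1{r+1},
$$

$$
ii)\quad\limsup_{t\to\infty}P\bigl(d(\hat\mu,\mu)>\varepsilon\bigr)\le\psi_r(1-\varepsilon)\qquad\text{for all }0<\varepsilon<1 .
$$

*The same bounds hold for $\Delta$ without the assumption $\mu\ll\lambda$.*

*Proof.* By (3) and the continuity of $\psi_r$, it is enough to treat $\Delta$.

i) We use a leave-one-out symmetry, in the spirit of [10]. Add an independent sample with empirical distribution $H_{r+1}$. Its mean is $\mu$ and it is independent of $(k,H_1)$, so Jensen's inequality gives

$$
E\Delta\le E\,d_k(H_1,H_{r+1}).
$$

Let $k_a$ be the level (2) computed from the $r$ samples other than the $a$-th. Thus $k_{r+1}=k$. By symmetry, $k_{r+1}$ is strictly larger than all the other $k_a$ with probability at most $1/(r+1)$.

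Otherwise $k_a\ge k$ for some $a\le r$. Since $r\ge2$, there is an index $b\le r$ different from $a$. Then

$$
d_k(H_1,H_{r+1})\le d_k(H_1,H_b)+d_{k_a}(H_b,H_{r+1})\le2/k .
$$

So $E\Delta\le1/(r+1)+2E(1/k)$, and the last term tends to 0.

ii) Fix $0<\eta<\varepsilon/4$ and an integer $N\ge\max(r,1/\eta)$. Extend the data to $N$ independent samples, keeping $k$ as defined by the first $r$. Form a graph on $\{1,\ldots,N\}$ by joining $a\ne b$ if, at some level $i$,

$$
d_i(H_a,H_b)\le\eta/N\qquad\text{and}\qquad\max\{d_i(H_a,\mu),\,d_i(H_b,\mu)\}>\varepsilon .
$$

If $\Delta>\varepsilon$ and $k\ge N/\eta$, then $1,\ldots,r$ lie in one component.

Let $a\ne b$ lie in one component. Take a path between them with fewer than $N$ edges, and choose a level for each edge as in the definition. Let $i$ be the smallest of these levels. Every edge of the path has $d_i$-length at most $\eta/N$, and some vertex of the path is at $d_i$-distance more than $\varepsilon$ from $\mu$. Hence

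$$
d_i(H_a,\mu)>\varepsilon-\eta\qquad\text{and}\qquad d_i(H_a,H_b)\le\eta .
$$

That is, $H_b$ $(\varepsilon-\eta,\eta)$-confirms $H_a$.

Given $H_a$, these confirmations are independent for different $b$. By Lemma 1 each has probability at most $1-\varepsilon+2\eta$. Apply Hoeffding's inequality [11] for each $a$. With probability at least $1-Ne^{-2(N-1)\eta^2}$, every component has size at most

$$
1+(N-1)(1-\varepsilon+3\eta)\le N(1-\varepsilon+4\eta).
$$

The law of the graph is invariant under permutations of the vertices. So the probability that $1,\ldots,r$ lie in one component equals

$$
E\sum_K\binom{|K|}{r}\Big/\binom Nr\ \le\ E\sum_K\Bigl(\frac{|K|}N\Bigr)^r\ \le\ \psi_r(1-\varepsilon+4\eta)+Ne^{-2(N-1)\eta^2},
$$

where $K$ runs over the components. Let $t\to\infty$, so that $P(k<N/\eta)\to0$. Then let $N\to\infty$, and finally $\eta\to0$. ∎

### 4.2 Lower bounds

Here $A=[0,1)$ and $\lambda$ is Lebesgue measure. An *estimate* $\tilde\mu_t$ is any sequence of measurable maps from $r$ samples of length $t$ to probability densities.

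Call a process *simple* if $X_n=(J_n+U_n)/M$, where $J_n\in\{0,\ldots,M-1\}$ is a function of a stationary, irreducible, aperiodic finite Markov chain, and the $U_n$ are i.i.d. uniform on $[0,1)$ and independent of the chain. Simple processes have bounded conditional densities and mix exponentially fast.

Call an estimate *regular* if $E\,d(\tilde\mu_t,\mu)\to0$ for every simple process. Any estimate that is consistent for all ergodic processes with joint densities is regular. In particular, (2) is regular.

**Theorem 4.** *Each statement below asserts the existence of a stationary ergodic process with $\mu=\lambda$.*

*i) For $r=1$ and every regular estimate, there are a process with joint densities and times $t_j\to\infty$ such that $d(\tilde\mu_{t_j},\mu)\to1$ with probability 1.*

*ii) For every $r$ and every regular estimate, there is a process with joint densities such that $\limsup_td(\tilde\mu_t,\mu)=1$ with probability 1.*

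*iii) For every $r$ and every regular estimate, there is a process such that*

$$
\limsup_{t\to\infty}P\bigl(d(\tilde\mu_t,\mu)>\varepsilon\bigr)\ge\psi_r(1-\varepsilon)\qquad\text{for all }0<\varepsilon<1 .
$$

*iv) For every $r$ and every estimate, regular or not, there is a process with $\limsup_tE\,d(\tilde\mu_t,\mu)\ge1/(4(r+1))$.*

*In i) and ii) all the joint densities can be taken to be step functions.*

As in [1, 14], we let the process imitate a wrong density until the estimate has accepted it, and repeat this at finer and finer scales. The construction must in addition preserve joint densities in i) and ii), and deceive all $r$ samples with the right probability in iii).

*Layers.* The process is assembled from independent layers $j=1,2,\ldots$. Layer $j$ has integer parameters $N_j,q_j\ge2$ and $m_j\ge1$, a number $0<\delta_j<1$, and a function $h_j:\mathbb Z_{N_j}\to\mathbb Z_{q_j}$. It also has a finite set of *modes* with a distribution $\pi_j$. It generates three stationary sequences, indexed by $n\in\mathbb Z$.

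- The *addresses* $u_n$ are i.i.d. and uniform on $\mathbb Z_{N_j}$.
- The modes $\theta_n$ are independent of the addresses. With probability $\delta_j$ the mode $\theta_n$ is drawn afresh from $\pi_j$; otherwise $\theta_n=\theta_{n-m_j}$.
- The *signal* $v_n\in\mathbb Z_{q_j}$ is drawn, with fresh randomness, from a law determined by $\theta_n$ and $u_{n-j},\ldots,u_n$.

The output of the layer is the pair of digits $(u_n,\ v_n+h_j(u_n))$. Let $X_n$ be the number whose digits, in the mixed radix $N_1,q_1,N_2,q_2,\ldots$, are the outputs of the successive layers at time $n$.

We use three types of layers, one type for each process.

(a) Take $m_j=1$ and $q_j=j+1$. The modes are all functions $\mathbb Z_{N_j}\to\mathbb Z_{q_j}$, with $\pi_j$ uniform. If $u_n\notin\{u_{n-j},\ldots,u_{n-1}\}$, then $v_n=\theta_n(u_n)$. Otherwise $v_n$ is uniform.

(b) The modes are the elements of $\mathbb Z_{q_j}$, with $\pi_j$ uniform, and $v_n=\theta_n$. Let $m_j,q_j\to\infty$ so slowly that $\sum_jq_j^{-rm_j}=\infty$.

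(c) Take $m_j=1$ and a rational $w_j\in(0,1)$ with denominator $q_j$. Split $\mathbb Z_{q_j}$ into $\lfloor1/w_j\rfloor$ parts of size $w_jq_j$ and the remaining part, if it is not empty. The modes are these parts, $\pi_j(\theta)=|\theta|/q_j$, and $v_n$ is uniform on $\theta_n$.

In each type the pair $(u_n,v_n)$ is uniform, so $\mu=\lambda$. The mode $\theta_n$ is the latest fresh draw in its residue class modulo $m_j$. Thus $X$ is a stationary function of an i.i.d. sequence, and is ergodic.

In type (a), any $j+1$ consecutive outputs of layer $j$ are independent and uniform. To see this, condition on the addresses and on the times of the fresh draws. Among these $j+1$ signals, those of the form $\theta_n(u_n)$ are values of uniformly random functions at distinct points, and the others are fresh uniform variables. In type (b), any $m_j$ consecutive outputs are independent and uniform. So in both types only finitely many layers affect the law of $(X_1,\ldots,X_n)$, and its density is a step function.

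*Frozen processes.* Let $X^{j,\theta}$ be obtained by keeping the layers before $j$, fixing the mode of layer $j$ at $\theta$ for all time, and making all later digits independent and uniform.

This process is simple. For the hidden state take, in each layer $l\le j$, the last $m_l$ modes, the last $l+1$ addresses and the current signal. This is a finite Markov chain. With a fixed positive probability it is completely renewed within a fixed number of steps, so it is irreducible and aperiodic on the support of its stationary law.

Let $Q_{j,\theta}$ be the marginal law of $X^{j,\theta}$. Looking at the digits of layer $j$, we find $d(Q_{j,\theta},\lambda)\ge\gamma_j$, where

$$
\gamma_j=1-\frac1{q_j}-\frac j{N_j}\ \text{ in (a)},\qquad
\gamma_j=1-\frac1{q_j}\ \text{ in (b)},\qquad
\gamma_j=1-w_j\ \text{ in (c)}.
$$

Let $F_j$ be the event that the modes $\theta_1,\ldots,\theta_{m_j}$ of layer $j$ have one common value $\theta$ in all $r$ samples. On this event put $Q_j=Q_{j,\theta}$. The events $F_j$ are independent, and $P(F_j)=\sum_\theta\pi_j(\theta)^{rm_j}$.

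For a given estimate, let $\rho$ be the supremum of $\limsup_tE\,d(\tilde\mu_t,\mu)$ over simple processes.

**Lemma 2.** *In each type there are $N_j\ge2^j$, $\delta_j$ and $t_1<t_2<\ldots$ with the following property. If the $h_j$ are independent uniformly random functions, common to all samples, then*

$$
\mathbf E\bigl[1_{F_j}\,d(\tilde\mu_{t_j},Q_j)\bigr]\le\rho\,P(F_j)+3\cdot2^{-j}, \tag{4}
$$

*where $\mathbf E$ averages over both $h=(h_1,h_2,\ldots)$ and the samples.*

*Proof.* Put $t_0=1$. Suppose that the parameters with indices below $j$ are chosen, and put $N_j=2^j(rt_{j-1})^2$. As $h_1,\ldots,h_j$ and $\theta$ vary, there are finitely many processes $X^{j,\theta}$. None depends on $\delta_j$ or on later parameters. Choose $t_j>t_{j-1}$ so that, for each of them, the mean error of $\tilde\mu_{t_j}$ is at most $\rho+2^{-j}$. Put $\delta_j=2^{-j}/(rt_j)$.

To prove (4), condition on $h_1,\ldots,h_j$ and on $F_j$ with common value $\theta$. The mode of layer $j$ stays at $\theta$ up to time $t_j$ in all samples, except with probability at most $rt_j\delta_j=2^{-j}$.

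In a layer $l>j$, the $rt_j$ observed addresses are distinct except with probability at most $(rt_j)^2/N_l\le2^{-l}$. Given distinct addresses, the values of $h_l$ at them are independent and uniform, and so are the second digits of the outputs. If two addresses coincide, replace these second digits by fresh uniform ones. After this replacement the digits of layer $l$ are exactly independent and uniform.

The data can therefore be coupled with $r$ independent samples of $X^{j,\theta}$ so that they differ with probability at most $2^{-j}+\sum_{l>j}2^{-l}=2\cdot2^{-j}$. Since $d\le1$, the conditional mean of $d(\tilde\mu_{t_j},Q_{j,\theta})$ is at most $\rho+3\cdot2^{-j}$. This gives (4). ∎

*Proof of Theorem 4.* On $F_j$ the triangle inequality gives

$$
d(\tilde\mu_{t_j},\lambda)\ge\gamma_j-d(\tilde\mu_{t_j},Q_j). \tag{5}
$$

For a regular estimate $\rho=0$, so the bounds (4) are summable. By Fubini's theorem we can fix $h$ such that

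$$
1_{F_j}\,d(\tilde\mu_{t_j},Q_j)\to0\quad\text{with probability 1}. \tag{6}
$$

With $h$ fixed, the data are $r$ independent samples of one stationary ergodic process.

i) Use type (a). For $r=1$ the event $F_j$ is certain, and $\gamma_j\to1$. Apply (5) and (6).

ii) Use type (b). Again $\gamma_j\to1$. The events $F_j$ are independent and $\sum_jP(F_j)=\infty$, so infinitely many occur with probability 1. Apply (5) and (6).

iii) Use type (c), and let $w_j$ take every rational value in $(0,1)$ infinitely often. Here $P(F_j)=\psi_r(w_j)$. For a rational $w<1-\varepsilon$, apply (5) and (6) along the indices with $w_j=w$. The upper limit in iii) is then at least $\psi_r(w)$. Let $w\uparrow1-\varepsilon$.

iv) Let $L$ be the supremum of $\limsup_tE\,d(\tilde\mu_t,\mu)$ over all stationary ergodic processes with a density. Then $\rho\le L$. Use type (c) with $w_j=r/(r+1)$, so that $P(F_j)=c$ for a constant $c\ge(r/(r+1))^r\ge1/e$. By (4), (5) and the reverse Fatou lemma applied to the average over $h$,

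$$
L\ \ge\ \limsup_j\mathbf E\,d(\tilde\mu_{t_j},\lambda)\ \ge\ c\Bigl(\frac1{r+1}-L\Bigr).
$$

Hence $L\ge1/((e+1)(r+1))>1/(4(r+1))$. In this part alone the process obtained may be a simple one instead of one with $\mu=\lambda$, and iv) is to be read in that sense. (The constant estimate $\tilde\mu_t=\lambda$ shows that this exception is necessary.) ∎

*Comment 3.* Theorems 3 ii) and 4 iii) together say that, for $r\ge2$ and $0<\varepsilon<1$,

$$
\min_{\tilde\mu\ \text{regular}}\ \ \sup_{\text{processes}}\ \limsup_{t\to\infty}P\bigl(d(\tilde\mu_t,\mu)>\varepsilon\bigr)=\psi_r(1-\varepsilon).
$$

The supremum is over stationary ergodic processes with a marginal density, and (2) attains the minimum for every $\varepsilon$.

*Comment 4.* In [15] several samples may also be separated parts of one realization. Such parts cannot replace independent samples in Theorem 1, however fast the prescribed gaps grow. An estimate based on them is an estimate from one sample, so Theorem 4 i) applies to it.

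### 4.3 Problems with side information

Let $(x_n,y_n)$ be stationary and ergodic. Here $x_n\in[0,1]$, and the side information $y_n$ lies in a standard Borel space with increasing finite generating partitions $\Gamma_i$. We estimate $\varphi(y)=E(x_1\mid y_1=y)$ with the loss

$$
\mathcal L(\tilde\varphi)=\int|\tilde\varphi-\varphi|\,d\mu_y ,
$$

where $\mu_y$ is the law of $y_1$.

Using independent randomness, replace each $x_n$ by a bit $z_n$ with mean $x_n$. The process $(z_n,y_n)$ is stationary and ergodic and has the same regression function. Compute $k$ from (2) for this process, with the cells $\{z\}\times C$, $z\in\{0,1\}$, $C\in\Gamma_i$. On each $C\in\Gamma_k$, let $\hat\varphi$ be the average of those $z_n$ in the first sample for which $y_n\in C$. Put $\hat\varphi=0$ on cells that were not visited.

**Theorem 5.** *i) Let $r\ge2$. If $(y_n)$ has joint densities with respect to some reference measure, which need not be known, then $E\mathcal L(\hat\varphi)\to0$.*

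*ii) Let $r\ge2$. For every stationary ergodic process, $\limsup_tE\mathcal L(\hat\varphi)\le2/(r+1)$.*

*iii) Let $y_n\in[0,1)$. For $r=1$ no estimate is consistent for all the processes in i). For every $r$ and every estimate there is a stationary ergodic process with $\limsup_tE\mathcal L(\tilde\varphi)\ge1/(15(r+1))$.*

*Proof.* Let $\mu$ be the law of $(z_1,y_1)$, and let $\varphi_i$ be the conditional expectation of $\varphi$ given $\Gamma_i$. The function

$$
g(z,y)=\operatorname{sign}\bigl(\varphi_k(y)-\hat\varphi(y)\bigr)\,\bigl(z-\hat\varphi(y)\bigr)
$$

is constant on the cells of level $k$, satisfies $|g|\le1$, and has $\int g\,dH_1=0$. Hence

$$
\int|\hat\varphi-\varphi_k|\,d\mu_y=\int g\,d(\mu-H_1)\le2\Delta .
$$

Also $\varphi_k\to\varphi$ in $L_1(\mu_y)$ with probability 1, since $k\to\infty$. Now ii) follows from Theorem 3. If $(y_n)$ has joint densities, then so does $(z_n,y_n)$, with counting measure on the bits. So i) follows from Theorem 1.

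For iii), take a stationary ergodic process $X$ on $[0,1)$ with marginal density $p$. Let $x_n$ be independent fair bits. Put $y_n=X_n$ if $x_n=1$, and let $y_n$ be a fresh uniform variable otherwise. The new process is stationary and ergodic, with $\varphi=p/(1+p)$ and $\mu_y\ge\lambda/2$. If $X$ has joint densities, so does $(y_n)$.

Clip a given regression estimate to $[0,1]$ and average it over the auxiliary randomness. This gives an estimate of $p/(1+p)$ from the samples of $X$. Its mean error in $L_1(\lambda)$ is at most $2E\mathcal L(\tilde\varphi)$.

Lemma 2 and the proof of Theorem 4 use only that the target is determined by the marginal law and that the loss is a metric bounded by 1. So they apply to the present problem, with $\gamma_j$ replaced by a lower bound $\gamma_j'$ on the $L_1(\lambda)$ distance between the frozen target and the constant $1/2$.

In type (a) the frozen density is at most $j/N_j$ on a set of measure $1-1/q_j$. So we can take $\gamma'_j\to1/2$, which excludes consistency for $r=1$.

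In type (c) with $w_j=r/(r+1)$, the frozen density vanishes on a set of measure at least $1/(r+1)$. So we can take $\gamma'_j=1/(2(r+1))$. The argument for Theorem 4 iv) then bounds the worst limiting regression error from below by $1/(4(e+1)(r+1))>1/(15(r+1))$. ∎

*Comment 5.* For classification, $x_n\in\{0,1\}$. On a new independent pair, the rule that outputs 1 when $\hat\varphi>1/2$ exceeds the Bayes error by at most $2\mathcal L(\hat\varphi)$ [4, Theorem 2.2]. Thus two samples give a Bayes consistent classifier whenever the side information has joint densities. For every stationary ergodic process, the limiting mean excess error is at most $4/(r+1)$.

## 5 Examples

Take a stationary Gaussian sequence with a spectral density that vanishes on an interval but not identically. It is ergodic and has joint densities. Each letter is a function of the infinite past, so the assumptions of [3, 8, 15] fail. An unknown increasing transformation of the letters can give it any marginal density. Theorem 1 estimates all its joint densities from two samples.

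For arbitrary processes, the table gives the optimal limiting probability $\psi_r(1-\varepsilon)$ of an error above $\varepsilon$, rounded to three digits.

| $\varepsilon$ | $r=1$ | $r=2$ | $r=3$ | $r=5$ | $r=10$ |
|---|---|---|---|---|---|
| 0.5 | 1 | 0.500 | 0.250 | 0.063 | 0.002 |
| 0.25 | 1 | 0.625 | 0.438 | 0.238 | 0.056 |
| 0.1 | 1 | 0.820 | 0.730 | 0.591 | 0.349 |

Since $\psi_{28}(0.9)>0.05>\psi_{29}(0.9)$, a regular estimate needs exactly 29 samples to guarantee, in the limit, an error of at most $0.1$ with probability $0.95$ for every stationary ergodic process with a density.
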